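# The Price of Spontaneous Ordering: Sharp Clearance Laws for Rigid Multi-Robot Platoons on Self-Intersecting Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much physical clearance $N$ robots can keep in a rigid platoon on a closed path with $m$ transversal crossings. On such a path, an ordering includes the passing order at every crossing. On-path coordination through differences of virtual coordinates cannot change it without a collision for some starting phase. We give a distributed guiding vector field that, suitably tuned, attains asymptotically in $N$ the best steady clearance compatible with the initial ordering. We then evaluate this clearance. For a path of length one, traversed at unit speed, with badly approximable loop lengths (lags), it is $\Theta(N^{-m-1})$ for the worst ordering and $\big(\tfrac12-\Theta(N^{-1/(m+1)})\big)/N$ for the best. For independent uniform initial coordinates it is almost surely $(1+o(1))/(\gamma N)$, where $\gamma\ge 2m+1$ is the growth rate of a ballistic deposition process on $\mathbb Z^m$. The worst and best laws are proved for arbitrary lags, in terms of explicit Diophantine functions, and the random law under a subexponential approximation condition. In particular, every ordering admits a clearance of order $1/N$ if and only if all lags are rational, which an arbitrarily small reparametrization achieves.

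**Index Terms.** Multi-robot systems, guiding vector fields, self-intersecting paths, collision avoidance, platoon capacity.

## I. Introduction

Teams of robots circulating along a common closed route are a basic tool for patrolling, inspection and persistent coverage. Many useful routes, such as Lissajous curves, cross themselves. Guiding vector fields (GVFs) handle them by treating the path parameter as a virtual coordinate [1], and a team can then be coordinated by exchanging this one scalar [2]. For robots of positive size, a first design question is how many of them the route can hold.

When the arrangement of the robots is fixed in advance, safe spacings are known for special curves, including Lissajous curves [3] and trochoids [4]. Recent GVF designs add collision avoidance under curvature constraints [5], or bound all pairwise distances along a prescribed formation maneuver [6]. These works certify particular motions. They do not determine the capacity of a general path.

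Hu, Zhang, Yao, Ding and Cao [7] proposed to let the ordering emerge from the initial condition. Their distributed GVF (DGVF) repels nearby virtual coordinates, and they treat the separation of these coordinates as collision avoidance, provided that the platoon is shorter than the path. At a crossing this is insufficient. Two robots whose coordinates differ by the parameter length of a loop, called a *lag* here, collide once per lap. The platoons tested in [7] are shorter than the lag, but a longer platoon must thread through itself. This raises the question of whether a spontaneous ordering leaves enough room, and how it compares with a planned one.

Parts of this question have counterparts elsewhere. At a single junction, batching vehicles increases throughput [8], and a lattice model has a transition at density one half [9]. The largest measure of a subset of the circle avoiding given differences is the subject of Motzkin's problem in the circle group, and equals one half for rationally independent differences [10]. These results address neither the effect of finite robot size on a general path nor the constraints that an unplanned ordering propagates between crossings.

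We answer the question for rigid platoons on regular closed paths with transversal double points.

1. We construct an order-preserving DGVF that reaches a prescribed safety margin whenever any order-preserving motion can.
2. We determine the clearance of the worst ordering up to constant factors. For unit-speed paths, we determine the limiting density of the best ordering and, up to constant factors, its deficit from one half. Both results hold for arbitrary lags.
3. We prove an exact limit law for random orderings, under an arithmetic condition that holds for rational lags and for almost all lags. At unit speed and for almost all lags, spontaneous ordering costs a factor of at least $m+\frac12$. If all crossing angles equal $\vartheta$, this factor is asymptotic to $\mathrm e\,m/\cos(\vartheta/2)$ as $m\to\infty$.
4. We give two remedies, one changing the parametrization and one changing the initialization.

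The main new step is to unfold the conflicts of a random platoon into a growth process on the group generated by the lags. Several tools are classical. The cycle formula below is the duality used in periodic scheduling [11]. Laws of large numbers for ballistic deposition appear in [12], [13], and the constant $\mathrm e$ arises similarly in precedence-based queues [14]. Our averaging argument for the best ordering is in the spirit of Buser's inequality for abelian groups [15].

Section II sets up the problem, and Section III solves it. Section IV gives the remedies and an example. Section V concludes.

We write $\mathbb T=\mathbb R/\mathbb Z$. The fractional part of $x$ is $\{x\}$, and $|x|_{\mathbb T}$ is its distance to $\mathbb Z$. The all-ones vector is $\mathbf 1$. Unless stated otherwise, $c,C>0$ and the constants implied by $\asymp$ and $\Theta$ depend only on the parametrized path.

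## II. Preliminaries

### A. Self-Intersecting Desired Path

The following assumption is in force throughout.

**Assumption 1.** The path $f:\mathbb T\to\mathbb R^n$, $n\ge2$, is $\mathcal C^2$ with $f'\ne0$. Exactly $m\ge1$ pairs $\{a_j,b_j\}$ of distinct parameters satisfy $f(a_j)=f(b_j)$. These $2m$ parameters are distinct, and $f'(a_j),f'(b_j)$ are linearly independent.

Put $L=\max\|f'\|$. The *lags* are $\lambda_j=b_j-a_j$. Let $\Lambda=\{0,\pm\lambda_1,\dots,\pm\lambda_m\}\subset\mathbb T$, and let $\Gamma$ be the group that it generates. The lags are *independent* if $z\cdot\lambda\neq0$ in $\mathbb T$ for all nonzero $z\in\mathbb Z^m$, in which case $\Gamma\cong\mathbb Z^m$. Define

$$\psi(Q)=\min\{|z\cdot\lambda|_{\mathbb T}: z\in\mathbb Z^m,\ \|z\|_1\le Q,\ z\cdot\lambda\ne0\text{ in }\mathbb T\},$$

$$\Delta(N)=\min_{q\in\mathbb Z,\ q\ge1}\Big(\frac qN+\sigma_q\Big),\qquad \sigma_q=\max_j\big|q\lambda_j-\tfrac12\big|_{\mathbb T}.$$

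The Motzkin density $\mu$ is the supremum of the measures of measurable sets $A\subset\mathbb T$ with $A\cap(A+\lambda_j)=\emptyset$ for all $j$ [10].

Each $s\in\Lambda$ has a *weight*

$$\tau_0=\frac1{\min\|f'\|},\qquad \tau_s=\max_{j:\,\pm\lambda_j=s}\frac{\|f'(a_j)-f'(b_j)\|}{\|f'(a_j)\wedge f'(b_j)\|}\quad(s\neq0).$$

Let $\tau_{\max}$ be the largest weight. At unit speed, $\tau_0=1$, and a crossing with angle $\vartheta_j$ between its tangents contributes $1/\cos(\vartheta_j/2)>1$.

### B. Multi-Robot Path Navigation

Robot $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, obeys $\dot x_i=u_i$. It carries a virtual coordinate $\omega_i\in\mathbb T$ and has path-following error $\phi_i=x_i-f(\omega_i)$.

A *rigid platoon* with offsets $\omega\in\mathbb T^N$ is the motion $x_i(t)=f(\omega_i+t)$. This is the kind of steady state sought in [7]. With $h(x)=\min_t\|f(t+x)-f(t)\|$, its *clearance* and *margin* are

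$$\delta(\omega)=\min_{i\ne k}h(\omega_k-\omega_i),\qquad \varrho(\omega)=\min_{i\ne k,\ s\in\Lambda}\frac{|\omega_k-\omega_i-s|_{\mathbb T}}{\tau_s}.$$

The clearance is the smallest physical distance that ever occurs. The margin is its linearization.

**Lemma 1.** There is $\kappa\in(0,L]$ such that

$$\kappa\operatorname{dist}(x,\Lambda)\le h(x)\le L\operatorname{dist}(x,\Lambda).\tag{1}$$

For $s\in\Lambda$,

$$h(s+u)=(1+o(1))|u|/\tau_s\quad(u\to0),\tag{2}$$

with error $O(u^2)$ when $s=0$. Consequently, $\delta(\omega)=(1+o(1))\varrho(\omega)$ as $N\to\infty$, uniformly in $\omega$.

*Proof.* The map $(a,b)\mapsto f(b)-f(a)$ vanishes on a set $Z\subset\mathbb T^2$ consisting of the diagonal and $2m$ isolated points. Near the diagonal, $f(t+u)-f(t)=uf'(t)+O(u^2)$, which gives (2) for $s=0$. At an isolated point $(a,b)$,

$$f(b+v+u)-f(a+v)=v\big(f'(b)-f'(a)\big)+uf'(b)+O(u^2+v^2),$$

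and the linear part is injective. These expansions and compactness give

$$\|f(b)-f(a)\|\ge\kappa\operatorname{dist}_1((a,b),Z)\tag{3}$$

on all of $\mathbb T^2$, where $\operatorname{dist}_1$ is the $\ell^1$ distance. This implies the lower bound in (1). The upper bound holds because $h$ is $L$-Lipschitz and vanishes on $\Lambda$.

For $s\ne0$ and $u\to0$, the minimizers defining $h(s+u)$ approach the crossings with lag $s$. At such a crossing, the norm of the linear part is minimized at some $v=O(u)$, with value $|u|\,\|f'(a)\wedge f'(b)\|/\|f'(a)-f'(b)\|$. This proves (2).

Finally, two of the $N$ coordinates are within $1/N$ of each other. By (1), a pair attaining $\delta$ or $\varrho$ therefore has its difference within $O(1/N)$ of $\Lambda$, where (2) applies. ∎

### C. Spontaneous Orderings

**Definition 1.** A point $\omega\in\mathbb T^N$ is *admissible* if $\omega_k-\omega_i\notin\Lambda$ for all $i\ne k$. Its *ordering* $\mathcal O(\omega)$ is its connected component in the admissible set. A motion that stays in one ordering is *order-preserving*.

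An ordering fixes the cyclic order of the robots and the order in which they use each crossing. Order preservation extends the barrier property of [7, Definition 2, Claim 4] to crossings. In two natural situations it is forced.

**Lemma 2.** Let $x_i(t)=f(\omega_i(t))$ for $t\ge0$, with $\omega$ continuous. The motion is order-preserving in either of the following cases.

(a) For every $a\in\mathbb T$, the shifted motion $\omega(t)+a\mathbf 1$ is collision-free.

(b) The motion is $\mathcal C^1$, with $\dot\omega_i\ge\frac12$ and $|\dot\omega_i-\dot\omega_k|\le\varepsilon$, and all inter-robot distances always exceed $2L\varepsilon$.

*Proof.* Equal coordinates give a collision. Suppose that $\omega_k-\omega_i=\lambda_j$ at some time. In case (a), a shift places the two robots at $a_j$ and $b_j$, where they collide. In case (b), robot $i$ reaches $a_j$ within two time units. Then $\omega_k$ is within $2\varepsilon$ of $b_j$, so their distance is at most $2L\varepsilon$. Thus $\omega(t)$ is always admissible. ∎

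Case (a) covers every on-path law, even a centralized or dynamic one, that uses only differences of virtual coordinates and is safe for every starting phase. Case (b) covers arbitrary laws with little speed authority.

### D. Ballistic Deposition

Attach an independent unit-rate Poisson process on $\mathbb R$ to each *lane* $v\in\Gamma$. A *chain from* $(v_0,t_0)$ is a sequence $(v_1,t_1),\dots,(v_K,t_K)$, $K\ge0$, with $t_0<t_1<\dots<t_K$, where $t_j$ is a Poisson point of lane $v_j$ and $v_j-v_{j-1}\in\Lambda$. Its weight is $\sum_j\tau_{v_j-v_{j-1}}$.

Let $H(T)$ be the largest weight of a chain from $(0,0)$ that ends by time $T$. This is the height of a heap grown from one seed, where a particle falling in lane $v$ lands at height $\max_s(\text{height of lane }(v-s)+\tau_s)$.

**Lemma 3.** The limit $\gamma=\lim_{T\to\infty}\mathbb EH(T)/T=\sup_{T>0}\mathbb EH(T)/T$ is finite and positive. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $T$,

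$$\mathbb P(|H(T)-\gamma T|>\varepsilon T)\le \mathrm e^{-c_\varepsilon T}.\tag{4}$$

For integers $K\ge BT$, where $B=8|\Lambda|$, the probability that some chain from $(0,0)$ makes $K$ steps by time $T$ is at most $\mathrm e^{-K}$.

The proof is given in the Appendix.

### E. Problem Formulation

Let $\delta^*(\omega)$ and $\varrho^*(\omega)$ be the suprema of $\delta$ and $\varrho$ over $\mathcal O(\omega)$. By Lemma 1, $\delta^*=(1+o(1))\varrho^*$ uniformly. Let $\delta_N^-$ and $\delta_N^+$ be the minimum and maximum of $\delta^*$ over all orderings.

**Problem 1.** Design a distributed order-preserving law that attains every feasible margin. Determine $\delta_N^-$, $\delta_N^+$, and the value of $\delta^*$ for random initial virtual coordinates.

## III. Main Technical Results

Fix a gain $k_0>0$ and a desired margin $R>0$, and put $\alpha(x)=\max\{0,1/x-1/R\}$. We use the DGVF

$$\begin{aligned}
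u_i&=(1+\eta_i)f'(\omega_i)-k_0\phi_i,\\
\dot\omega_i&=1+\eta_i+k_0\phi_i^{\mathsf T}f'(\omega_i),\\
\eta_i&=\sum_{k\ne i}\sum_{s\in\Lambda}\frac1{\tau_s}\left[\alpha\Big(\frac{\{\omega_i-\omega_k-s\}}{\tau_s}\Big)-\alpha\Big(\frac{\{\omega_k-\omega_i-s\}}{\tau_s}\Big)\right].
\end{aligned}\tag{5}$$

This modifies the law of [7] by repeating the repulsion at every lag, feeding it forward to $u_i$, and dropping the virtual target. Robot $i$ needs $\omega_k$ only when $|\omega_k-\omega_i-s|_{\mathbb T}<R\tau_s$ for some $s\in\Lambda$.

We establish four properties.

- **P1 (Attainment).** For all initial positions and every admissible $\omega(0)$, the solution of (5) is global and order-preserving, and $\|\phi_i(t)\|\le \mathrm e^{-k_0t}\|\phi_i(0)\|$. If $R\le\varrho^*(\omega(0))$, it converges exponentially to a rigid platoon of margin at least $R$. Otherwise no order-preserving motion converges to such a platoon.
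- **P2 (Worst ordering).** For every $N\ge2$, $\ \kappa\psi(N)/N\le\delta_N^-\le L\psi(N)/N$.
- **P3 (Random ordering).** If $\omega_1,\omega_2,\dots$ are independent and uniform on $\mathbb T$, then $N\delta^*(\omega_1,\dots,\omega_N)\to1/\gamma$ almost surely.
- **P4 (Best ordering).** $N\delta_N^+\to\mu$, and $\frac12-N\delta_N^+\asymp\Delta(N)$ for large $N$.

Some statements require the following conditions.

- **C1.** $\ln(1/\psi(Q))=o(Q)$ as $Q\to\infty$.
- **C2.** The path has unit speed: $\|f'\|\equiv1$.
- **C3.** The lags are badly approximable: $|z\cdot\lambda|_{\mathbb T}\ge c\|z\|_1^{-m}$ for all nonzero $z\in\mathbb Z^m$.

**Remark 1.** Condition C1 holds for rational lags and, by the Borel–Cantelli lemma, for almost all lags. Condition C3 implies C1 and independence. It is used only to turn $\psi$ and $\Delta$ into exact powers of $N$.

We first reduce the problem to cycles in a graph and then treat P1–P4 in turn.

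For admissible $\omega$, the *conflict graph* has vertex set $\mathcal V$ and a directed edge $e=(i,k,s)$ for every $i\ne k$ and $s\in\Lambda$. This edge has *length* $\ell_e=\{\omega_k-\omega_i-s\}\in(0,1)$ and *weight* $\tau_e=\tau_s$. Lengths and weights add along walks.

**Lemma 4.** The ordering $\mathcal O(\omega)$ is the image under $y\mapsto\omega+y$ of

$$\mathcal P=\{y\in\mathbb R^N:\ \ell_e(y):=\ell_e+y_k-y_i>0\text{ for all }e=(i,k,s)\}.$$

The supremum $\varrho^*(\omega)$ is attained, and

$$\varrho^*(\omega)=\min_{\mathcal C}\ \ell(\mathcal C)/\tau(\mathcal C),\tag{6}$$

where $\mathcal C$ ranges over closed walks or, equivalently, simple cycles. The same holds for any positive weights with $\tau_{-s}=\tau_s$.

*Proof.* The reverse edge $(k,i,-s)$ has length $1-\ell_e$. Hence all $\ell_e(y)$ lie in $(0,1)$ on $\mathcal P$, and they are the edge lengths of $\omega+y$. The set $\mathcal P$ is convex, and the lift of an admissible path starting at $\omega$ cannot reach its boundary. This proves the first assertion and gives $\varrho(\omega+y)=\min_e\ell_e(y)/\tau_e$.

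The length of a closed walk does not depend on $y$, which gives "$\le$" in (6). Conversely, let $r>0$ be the right side of (6). The costs $\ell_e-r\tau_e$ have no negative cycle. Let $p_k$ be the least cost of a walk ending at $k$, allowing the empty walk. Then $p_k\le p_i+\ell_e-r\tau_e$, so $y=-p$ satisfies $\ell_e(y)\ge r\tau_e$ for every edge. ∎

**Lemma 5.** Property P1 holds.

*Proof.* In this proof, constants may also depend on $N$, $R$, $k_0$ and the initial state. From (5),

$$\dot\phi_i=-k_0\big(I+f'(\omega_i)f'(\omega_i)^{\mathsf T}\big)\phi_i,$$

which gives the bound on $\phi_i$. Write $\omega(t)=\omega(0)+t\mathbf 1+y(t)$, and define on $\mathcal P$ the convex function

$$E(y)=\sum_eP(\ell_e(y)/\tau_e),\qquad P(x)=\int_x^\infty\alpha(u)\,du.$$

Then $\dot y=-\nabla E+b(t)$, where $b_i=k_0\phi_i^{\mathsf T}f'(\omega_i)$ decays exponentially. Therefore

$$\dot E\le-\tfrac12\|\nabla E\|^2+\tfrac12\|b\|^2.\tag{7}$$

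Thus $E$ stays bounded. Since $P(0^+)=\infty$, all edge lengths stay bounded away from zero. The solution is consequently global and order-preserving.

Suppose that $R\le\varrho^*(\omega(0))$. By Lemma 4, the polyhedron $\mathcal Y=\{y:\ell_e(y)\ge R\tau_e\ \forall e\}$ is nonempty, and it is the zero set of $E$. Hoffman's bound [16] states that the distance to a nonempty polyhedron is at most a constant times the norm of the constraint violations. As $P(x)\ge(R-x)_+^2/(2R^2)$, it gives $\operatorname{dist}(y,\mathcal Y)^2\le CE(y)$.

Convexity gives $E\le\|\nabla E\|\operatorname{dist}(y,\mathcal Y)$, so $E\le C\|\nabla E\|^2$. By (7), $E$ decays exponentially. Because the edge lengths are bounded below, also $\|\nabla E\|^2\le CE$ along the solution. Hence $y$ converges exponentially to a point of $\mathcal Y$.

Finally, $\varrho\le\varrho^*(\omega(0))$ on the closure of the ordering, which proves the last assertion. ∎

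**Lemma 6.** Property P2 holds.

*Proof.* A simple cycle has at most $N$ edges. Its length is positive and congruent modulo one to a sum of at most $N$ elements of $\Lambda$. It is therefore at least $\psi(N)$. Lemma 4 with unit weights gives, in every ordering, a point whose differences all have distance at least $\psi(N)/N$ from $\Lambda$. The lower bound follows from (1).

For the upper bound, choose $s_1,\dots,s_N\in\Lambda$ with sum $-\psi(N)$ in $\mathbb T$, padding with zeros if necessary. Set

$$\omega_{i+1}=\omega_i+s_i+\psi(N)/N,$$

so that $\omega_{N+1}=\omega_1$. After a small perturbation, $\omega$ is admissible and the edges $(i,i+1,s_i)$ form a cycle of length $\psi(N)$. At every point of this ordering, one of these edges has length at most $\psi(N)/N$. Apply (1). ∎

**Lemma 7.** Under C1, property P3 holds.

*Proof.* It suffices to prove the statement for $\varrho^*$. Fix $0<\varepsilon<\min\{1,\gamma\}$. We first let the robots be a Poisson process of large intensity $\nu$ on $\mathbb T$. Put

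$$T=M\ln\nu,\qquad K=\lceil BT\rceil,\qquad M=3/\min\{c_\varepsilon,B\}.$$

For a robot at $x$, let $W(x)$ be the largest weight of a walk from $x$ of length at most $T/\nu$.

*Unfolding.* Consider the arcs

$$I_v=x+v+(0,T/\nu],\qquad v\in\{z\cdot\lambda:\|z\|_1\le K\}\subset\Gamma.$$

By C1, $\psi(2K)=\nu^{-o(1)}>T/\nu$ for large $\nu$. The arcs are then disjoint and do not contain $x$. Under $x+v+t/\nu\mapsto(v,t)$, their points become independent unit-rate Poisson processes on $(0,T]$.

This map identifies the walks from $x$ of length at most $T/\nu$ and with at most $K$ edges with the chains from $(0,0)$ that end by time $T$ and have at most $K$ steps. It preserves weights. If no such chain has $K$ steps, there is no longer chain or walk either, and $W(x)=H(T)$.

By the Mecke formula [17] and Lemma 3, the expected number of robots violating

$$(\gamma-\varepsilon)T\le W(x)\le(\gamma+\varepsilon)T\tag{8}$$

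is at most $\nu(\mathrm e^{-c_\varepsilon T}+\mathrm e^{-K})\le2\nu^{-2}$. Thus, with probability $1-O(\nu^{-2})$, there is at least one robot and every robot satisfies (8). Assume this event.

*A tight cycle exists.* Choose for each robot a walk attaining $W$. Follow these walks successively until a starting robot repeats. This produces a closed walk with

$$\ell(\mathcal C)/\tau(\mathcal C)\le\frac1{\nu(\gamma-\varepsilon)}.$$

*No cycle is much tighter.* Traverse any cycle $\mathcal C$ a total of $p$ times, and cut the resulting length into intervals of length at most $T/\nu$. The edges contained in one interval form a walk of weight at most $(\gamma+\varepsilon)T$. At most one edge straddles each cut. Hence

$$p\,\tau(\mathcal C)\le\Big(\frac{p\,\ell(\mathcal C)\,\nu}{T}+1\Big)\big((\gamma+\varepsilon)T+\tau_{\max}\big).$$

Letting $p\to\infty$ and using (6), we obtain

$$\frac1{\gamma+\varepsilon+\tau_{\max}/T}\le\nu\varrho^*\le\frac1{\gamma-\varepsilon}.$$

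*Exactly $N$ robots.* By (6), adding robots cannot increase $\varrho^*$. Let $N^\pm$ be Poisson variables of means $(1\pm\varepsilon)N$, independent of the sample. The first $N^\pm$ sample points form Poisson processes, and $N^-\le N\le N^+$ except with exponentially small probability. All failure probabilities are summable in $N$. The Borel–Cantelli lemma, followed by $\varepsilon\to0$, finishes the proof. ∎

**Remark 2.** Condition C1 cannot simply be dropped. Suppose that $\psi(Q)^{1/Q}\to0$ along a sequence. Put $\ell=\psi(Q)$ and choose $s_1,\dots,s_Q\in\Lambda$ with sum $-\ell$. If each of the arcs

$$x+s_1+\dots+s_j+\big(j\ell/Q,(j+1)\ell/Q\big),\qquad0\le j<Q,$$

contains a robot, there is a closed walk with $Q$ edges and length $\ell$. A greedy choice gives at least $1/(2Q\ell)$ values of $x$ whose unions of arcs are disjoint. At intensity $\nu=\varepsilon Q/\ell$, each succeeds with probability at least $(1-\mathrm e^{-\varepsilon})^Q$, by the Harris inequality [17]. So for any fixed $\varepsilon>0$ and $N=\lceil2\nu\rceil$, we have $N\delta^*\le C\varepsilon$ with probability tending to one.

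**Lemma 8.** The growth rate satisfies

$$\sum_{s\in\Lambda}\tau_s\le\gamma\le\mathrm e\,|\Lambda|\,\tau_{\max}.\tag{9}$$

If the lags are independent and $\tau_s=\tau\ge\tau_0$ for all $s\ne0$, then $\gamma/(2m\tau)\to\mathrm e$ as $m\to\infty$.

*Proof.* From lane $v$, always jump to the next Poisson point in the lanes $v+\Lambda$. Each type of jump occurs at rate one, so this greedy chain has expected weight $T\sum_s\tau_s$ at time $T$. The upper bound follows from (14) in the Appendix with $\theta=1/\tau_{\max}$ and Jensen's inequality.

For the limit, consider the set of lanes of $\mathbb Z^m$ reached by chains from $(0,0)$. Each unreached neighbor joins it at rate one. Two lattice points share at most two neighbors. So while the set has $j$ lanes, each has between $2m-3j$ and $2m$ unreached neighbors adjacent to no other reached lane, and at most $j^2$ neighbors are shared.

As $m\to\infty$, the genealogy up to time $t/(2m)$ therefore converges in law to that of a rate-one Yule process up to time $t$. A lane of generation $g$ ends a chain of weight $g\tau$. If $G(t)$ is the largest generation in the Yule process, Lemma 3 and Fatou's lemma give

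$$\liminf_{m\to\infty}\frac{\gamma}{2m\tau}\ge\frac{\mathbb EG(t)}{t}.$$

Kingman's first-birth theorem [18] gives $G(t)/t\to\mathrm e$ almost surely. Fatou's lemma and the upper bound in (9) complete the proof. ∎

**Lemma 9.** Under C2, property P4 holds.

*Proof.* *Construction.* Let $q$ attain $\Delta(N)$, and put $w=\frac12-\sigma_q-q/(\kappa N)$. If $w\le0$, then $\Delta(N)\ge\kappa/2$, and the bound $\frac12-N\delta_N^+\le C\Delta(N)$ is trivial. Otherwise define

$$F(x)=\frac{\lfloor qx\rfloor+w\{qx\}}q,\qquad\mathcal B=\{x\in\mathbb T:\{qx\}\le w\}.\tag{10}$$

The points $\omega_i=F(i/N)$ lie in $\mathcal B$ and are at least $w/N$ apart. For $x,x'\in\mathcal B$,

$$q\,|x-x'\pm\lambda_j|_{\mathbb T}\ge|q(x-x')\pm q\lambda_j|_{\mathbb T}\ge\tfrac12-\sigma_q-w.\tag{11}$$

The right side equals $q/(\kappa N)$. By (1), a pair at circular distance at least $1/(\kappa N)$ has $h\ge1/N$. By (2), every other pair has $h\ge w/N-C/N^2$. Since $\Delta(N)\ge1/N$, we get $N\delta_N^+\ge\frac12-C\Delta(N)$.

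*An avoiding set.* Let $\omega$ have clearance $d=\delta_N^+\le1/N$. Fix $b>0$ with $1+b<\tau_s$ for all $s\ne0$. For large $N$, (2) implies

$$|\omega_k-\omega_i-\lambda_j|_{\mathbb T}\ge(1+b)d\quad\text{for all }i,k,j.$$

The open arcs of length $d$ centered at the $\omega_i$ are disjoint. Their union $A$ has measure $Nd$ and is disjoint from $A+\lambda_j+u$ whenever $|u|\le bd$. In particular, $Nd\le\mu$ and $\zeta:=\frac12-Nd\ge0$.

*Averaging.* Let $g$ equal $1$ on $A$ and $-1$ elsewhere, and write $S_ug=g(\cdot+u)$. For $|u|\le bd$,

$$\|g+S_{\lambda_j+u}g\|_{L^1}=4\zeta,\qquad\text{and hence}\qquad\|g-S_ug\|_{L^1}\le8\zeta.$$

For an integer $K\ge3$, let $\mathcal M$ be the average of the operators $(-1)^{z_1+\dots+z_m}S_{z\cdot\lambda+u}$ over $z\in\{0,\dots,K-1\}^m$ and $u\in[0,Kbd]$. Telescoping gives

$$\|\mathcal Mg-g\|_{L^1}\le4(m+2)K\zeta.$$

Suppose that $8(m+2)K\zeta\le1$. Then $\int g\,\mathcal Mg\ge\frac12$. Since $\|g\|_{L^2}=1$, the Fourier multiplier of $\mathcal M$ has modulus at least $\frac12$ at some frequency $q\in\mathbb Z$. This multiplier is a product of $m+1$ factors of modulus at most one. They are also bounded, respectively, by

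$$\frac1{2K|q\lambda_j-\frac12|_{\mathbb T}}\quad(j=1,\dots,m),\qquad\frac1{\pi|q|Kbd}.$$

It follows that $\sigma_q\le1/K$ and $|q|\le1/(Kbd)$. As $K\ge3$, we have $q\ne0$. Since $\sigma_{-q}=\sigma_q$ and $d\ge1/(4N)$,

$$\Delta(N)\le(1+4/b)/K.$$

This excludes $\zeta=0$. If $0<\zeta\le1/(24(m+2))$, the choice $K=\lfloor1/(8(m+2)\zeta)\rfloor$ gives $\Delta(N)\le C\zeta$. For larger $\zeta$, the same bound follows from $\Delta(N)\le1$.

*The limit.* We have shown that $N\delta_N^+\le\mu$ for large $N$. Conversely, take a compact avoiding set of measure greater than $\mu-\varepsilon$. Its difference set has positive distance from every $\pm\lambda_j$. It is therefore contained in a finite union of disjoint closed arcs with the same property. These arcs hold $N$ points at spacing $(\mu-\varepsilon)/N$, so $\liminf N\delta_N^+\ge\mu-\varepsilon$ by Lemma 1. ∎

**Theorem 1.** Under Assumption 1, properties P1 and P2 hold. Property P3 holds under C1, and P4 holds under C2. Moreover, $\inf_NN\delta_N^->0$ if and only if all lags are rational. Under C2 and C3,

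$$\delta_N^-=\Theta(N^{-m-1}),\qquad\delta^*(\omega_1,\dots,\omega_N)=\frac{1+o(1)}{\gamma N},\qquad\delta_N^+=\frac{\frac12-\Theta(N^{-1/(m+1)})}N,$$

where the middle relation holds almost surely for independent uniform coordinates, and $\gamma\ge2m+1$.

*Proof.* Lemmas 5, 6, 7 and 9 give P1–P4, and (9) gives the bound on $\gamma$.

If the lags have a common denominator $q$, then $\psi\ge1/q$. If some lag is irrational, then $\psi(N)\to0$. This proves the dichotomy.

If no nonzero $z$ with $\|z\|_1\le Q$ satisfies $z\cdot\lambda=0$, the pigeonhole principle on $\{0,\dots,\lfloor Q/m\rfloor\}^m$ gives

$$\psi(Q)\le(m/Q)^m,\tag{12}$$

the bound being trivial for $Q<m$. Thus C3 implies $\psi(N)\asymp N^{-m}$.

The classical transference theorems [19, Ch. V] give two further consequences of C3. First,

$$\max_j|q\lambda_j|_{\mathbb T}\ge cq^{-1/m}\quad(q\ge1).\tag{13}$$

Second, for $Q\ge1$, every point of $\mathbb T^m$ lies within $CQ^{-1/m}$ of some $q\lambda$ with $|q|\le Q$. Applying (13) to $2q$ gives $\sigma_q\ge cq^{-1/m}$, and hence $\Delta(N)\ge cN^{-1/(m+1)}$. Applying the second fact to $(\frac12,\dots,\frac12)$ with $Q=N^{m/(m+1)}$ gives the matching upper bound. ∎

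**Corollary 1 (Price of spontaneous ordering).** Under C1 and C2, with independent lags and independent uniform initial coordinates, almost surely

$$\frac{\delta_N^+}{\delta^*(\omega_1,\dots,\omega_N)}\longrightarrow\frac\gamma2\ \ge\ \frac12+\sum_{j=1}^m\frac1{\cos(\vartheta_j/2)}.$$

If all angles equal $\vartheta$, then $\gamma/2\sim\mathrm e\,m/\cos(\vartheta/2)$ as $m\to\infty$.

*Proof.* By Kronecker's theorem, the multiples of $\lambda$ are dense in $\mathbb T^m$, so $\Delta(N)\to0$. Combine P3, P4 and Lemma 8. ∎

**Remark 3.** Under C2 and C3, consider robots of small diameter $d$. The path holds $\frac1{2d}-\Theta(d^{-m/(m+1)})$ of them in the best ordering and about $1/(\gamma d)$ in a random ordering. Only $\Theta(d^{-1/(m+1)})$ can be guaranteed for every ordering.

Keeping the initial coordinates a robot diameter apart does not remove the last obstruction. Let $z$ attain $\psi(N)$ and put $K=\|z\|_1$. By C3 and (12), $K\ge cN$. Build the cycle of Lemma 6 with $K$ robots and no padding. Robots $j\le K/2$ steps apart differ by $z'\cdot\lambda+j\psi(N)/K$ with $0<\|z'\|_1\le N$, and hence by at least $\psi(N)/2$. Insert each remaining robot at the middle of a largest gap. After a small perturbation, all coordinates are at least $cN^{-m}$ apart, yet $\delta^*\le CN^{-m-1}$.

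**Remark 4.** The clearance laws concern the steady platoon. Under (5), point robots with $\phi_i(0)=0$ for all $i$ never collide, but no separation is claimed during an approach from off the path. Property P4 limits every rigid platoon, whereas P2 and P3 limit order-preserving motions. A controller that uses absolute positions and has enough speed authority may change the ordering.

## IV. Design Consequences and an Example

### A. Adapting the Parametrization

The lags depend on the parametrization, which the designer may choose. A small speed variation restores a guaranteed clearance of order $1/N$.

**Proposition 1.** Assume C2 and let $0<\varepsilon\le\frac12$. Let $\chi$ range over smooth circle diffeomorphisms with $|\chi'-1|\le\varepsilon$. Some such $\chi$ gives $\delta_N^-(f\circ\chi)\ge c\varepsilon/N$ for all $N$. If C3 also holds, then, uniformly in $\varepsilon$ and $N$,

$$\sup_\chi\delta_N^-(f\circ\chi)\asymp\frac{\varepsilon^{m/(m+1)}+N^{-m}}N.$$

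*Proof.* By (3), P2 holds for every $f\circ\chi$ with constants $\kappa/2$ and $3/2$. Using bump functions with disjoint supports, we can displace the $2m$ crossing parameters independently by any amounts up to $c\varepsilon$. Moving them to multiples of $1/q$, with $q=\lceil1/(c\varepsilon)\rceil$, proves the first assertion.

Assume C3. For $Q>1$, Dirichlet's theorem gives $1\le q\le Q$ with $\max_j|q\lambda_j|_{\mathbb T}\le Q^{-1/m}$. By (13), $q\ge cQ$. Thus $\lambda$ is within $CQ^{-1-1/m}$ of a vector with denominator $q$. Taking $Q$ to be a large constant times $\varepsilon^{-m/(m+1)}$ gives clearance at least $c\varepsilon^{m/(m+1)}/N$. The identity map gives $cN^{-m-1}$.

Conversely, any allowed $\chi$ changes each lag by at most $2\varepsilon$. Put $Q=\min\{N,c_1\varepsilon^{-1/(m+1)}\}$ with $c_1$ small. For $0<\|z\|_1\le Q$, the new lags $\lambda'$ satisfy $|z\cdot\lambda'|_{\mathbb T}\ge cQ^{-m}-2\varepsilon Q>0$. By (12), the new value of $\psi(N)$ is at most $(m/Q)^m$. Property P2 gives the upper bound. ∎

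### B. Adapting the Initialization

The price in Corollary 1 can be avoided if the robots share an absolute phase at initialization.

**Proposition 2.** Assume C2 and independent lags, and let $0<w<\frac12$. Choose $q$ with $\sigma_q<\frac12-w$, and let $F$ be as in (10). For independent uniform $\omega_i$, almost surely

$$\liminf_{N\to\infty}N\delta^*\big(F(\omega_1),\dots,F(\omega_N)\big)\ge w.$$

*Proof.* Such a $q$ exists by Kronecker's theorem. By (11), differences of points of $\mathcal B$ stay a fixed distance from every $\pm\lambda_j$. Spreading the robots evenly within each of the $q$ arcs of $\mathcal B$, without overtaking, therefore preserves the ordering. Each arc has length $w/q$ and contains $(1+o(1))N/q$ robots. Lemma 1 gives the result. ∎

Each robot applies $F$ to its own coordinate. This moves the coordinate by less than $1/q$ and leaves the spontaneous cyclic order unchanged.

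### C. Figure-Eight Paths

Take a unit-speed figure eight with a right-angle crossing. Its lag $\lambda$ is the length of one lobe, and its weights are $1$ and $\sqrt2$.

For equal lobes, $\Gamma$ has two elements. Inserting a skipped Poisson point never reduces the weight of a chain, so the greedy chain is optimal and $\gamma=1+\sqrt2$. Every simple cycle has length at least $\frac12$ and weight at most $\sqrt2N$. The construction in Lemma 6, with all but at most one $s_i$ equal to $\frac12$, attains this ratio asymptotically. Together with Theorem 1 and (9), this gives the following clearances.

| Lobe length | Worst ordering | Random ordering | Best ordering |
|---|---|---|---|
| $\lambda=\frac12$ | $\sim\dfrac1{2\sqrt2\,N}$ | $\sim\dfrac1{(1+\sqrt2)N}$ | $\sim\dfrac1{2N}$ |
| $\lambda$ badly approximable | $\Theta(N^{-2})$ | $\sim\dfrac1{\gamma N}$, $\ \gamma\ge1+2\sqrt2$ | $\sim\dfrac1{2N}$ |

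Badly approximable numbers are dense, so an arbitrarily small asymmetry can move a path from the first row to the second. Both self-intersecting paths tested in [7] have a lag of half a period and thus belong to the favorable rational case.

## V. Conclusion

For rigid platoons on closed paths with transversal double points, we have given a DGVF that attains every margin compatible with the initial ordering. We have also evaluated the resulting clearance. The worst ordering is governed by near-relations among the lags. Under C1, a random ordering is governed by ballistic deposition. At unit speed, the deficit of the best ordering from density one half is governed by simultaneous approximation of one half. We have not obtained a closed form for $\gamma$ on $\mathbb Z^m$. The fluctuations of the random clearance and the capacity of nonrigid steady motions are also left open.

## Appendix: Proof of Lemma 3

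*Moment bounds.* For a fixed sequence of $K$ lane increments, the expected number of chains from $(0,0)$ ending by time $T$ is $T^K/K!$. Summing over all sequences gives, for $\theta>0$,

$$\mathbb E\,\mathrm e^{\theta H(T)}\le\exp\Big(T\sum_{s\in\Lambda}\mathrm e^{\theta\tau_s}\Big).\tag{14}$$

Likewise, a chain with $K\ge BT$ steps exists with probability at most $(|\Lambda|T)^K/K!\le(\mathrm e/8)^K\le\mathrm e^{-K}$.

*Lower tail.* On consecutive time intervals, concatenate optimal chains, each starting in the lane where the previous one ended. By independent increments and translation invariance, their weights are independent copies of $H$ at the corresponding durations. Hence $\mathbb EH$ is superadditive, and the limit $\gamma$ exists and equals the supremum. It is positive, and it is finite by (14).

Choose $S$ with $\mathbb EH(S)\ge(\gamma-\varepsilon/2)S$. Since $H(T)$ dominates a sum of $\lfloor T/S\rfloor$ independent copies of $H(S)$, Chernoff's bound gives an exponentially small lower tail. Because $\mathbb EH(T)\le\gamma T$,

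$$\mathbb E|H(T)-\gamma T|\le2\,\mathbb E(\gamma T-H(T))_+=o(T).\tag{15}$$

*Starting from a box.* For a positive integer $S$, let $X(S)$ be the largest weight of a chain ending by time $S$ and starting from some $(z\cdot\lambda,0)$ with $z\in\{0,\dots,S-1\}^m$. We claim that $X(S)/S\to\gamma$ in probability.

Fix $\beta>0$. Divide the box into sub-boxes of $\ell^1$ diameter at most $\beta S/2$, their number bounded independently of $S$. Choose a base point in each. Starting at time $-\beta S$, follow a shortest lattice path from the base point to any given $z$ in its sub-box, always using the next Poisson point of the next lane. The waiting times are independent unit exponentials, so the chain arrives before time zero except with probability exponentially small in $S$.

A union bound over the $S^m$ points shows that all these chains arrive in time, with probability tending to one. On that event, $X(S)$ is at most the maximum of a bounded number of variables distributed as $H((1+\beta)S)$. The claim follows from (15), the arbitrariness of $\beta$, and $X(S)\ge H(S)$.

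For fixed $\theta>0$ and $S\ge2\theta$, Jensen's inequality and (14) give

$$\mathbb E\,\mathrm e^{2\theta X(S)/S}\le\Big(S^m\exp\big(S\textstyle\sum_s\mathrm e^{\tau_s}\big)\Big)^{2\theta/S},$$

which is bounded in $S$. Uniform integrability therefore yields

$$\mathbb E\,\mathrm e^{\theta X(S)/S}\to\mathrm e^{\theta\gamma}\quad(S\to\infty).\tag{16}$$

*Upper tail.* We use the standard block argument of passage percolation. Let $T=pS$ with $p$ an integer. Except with probability $\mathrm e^{-BT}$, an optimal chain has fewer than $BT$ steps. Lift it to a path in $\mathbb Z^m$, representing each increment by zero or a signed unit vector.

At time $jS$, the lifted path lies in a box $Sz_j+\{0,\dots,S-1\}^m$, where $z_0=0$ and

$$\sum_{j=1}^{p-1}\|z_j-z_{j-1}\|_1\le(B+m)p.$$

There are at most $C_0^p$ such sequences of boxes, with $C_0=2^{B+3m}$. For a fixed sequence, the weight of the chain is at most a sum of $p$ copies of $X(S)$. These copies are independent, since they use disjoint time intervals. Consequently,

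$$\mathbb P\big(H(T)>(\gamma+\varepsilon)T\big)\le\mathrm e^{-BT}+\Big(C_0\,\mathrm e^{-\theta(\gamma+\varepsilon)}\,\mathbb E\,\mathrm e^{\theta X(S)/S}\Big)^p.$$

Choose $\theta$ with $C_0\mathrm e^{-\theta\varepsilon}\le\frac14$. By (16), fix $S$ so that the expectation is at most $2\mathrm e^{\theta\gamma}$. The last term is then at most $2^{-p}$. Monotonicity of $H$ extends the estimate to all large $T$, after adjusting $\varepsilon$. This proves (4). ∎
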